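\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{On the number of predictor curves needed to estimate effect lags in the functional linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the lag historical functional linear model when $N$ responses share only $n$ different predictor curves. For bounded $n$ the coefficient surface cannot be estimated consistently. We show that the lags can, even from one curve. For Brownian predictors and a surface of H\"older smoothness $r>1$ that does not vanish at the ends of the window, the minimax rate for the lags is
$N^{-(r+1)/(2r+3)}+N^{-r/(2r+1)}n^{-3/(4r+2)}$,
uniformly over $1\le n\le N$. About $N^{2/(6r+9)}$ curves are therefore as good as $N$ curves. For $r<1$ and bounded $n$ there is no uniformly consistent estimator. We also determine the minimax rate conditionally on the curves. It has three regimes, it is polynomially slower when curves are few, and its smoothness threshold is $3/2$ instead of $1$. All bounds match up to constants.
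\end{abstract}

\section{Introduction}
Exposure records are often shared. The trees of a forest plot grow under one temperature curve, and the residents of a town breathe the same air. A study can thus contain many responses and only a handful of different predictor trajectories. One still wishes to know when an exposure starts to act and when it stops.

The lag historical functional linear model is
$$Y(t)=\beta_0(t)+\int_{\delta_1}^{\delta_2}\beta(s,t)X(t-s)\,ds+e(t).$$
It goes back to Malfait and Ramsay (2003), and was developed by Harezlak et al. (2007), Kim et al. (2011) and Pomann et al. (2016). Liu, Aivaliotis and Houwing-Duistermaat (2019), motivated by tree growth, treat both lags $\delta_1,\delta_2$ as unknown and select them by cross-validation. For given lags, they establish consistency for $\beta$ as the number of independent predictor curves grows.

We ask how many different curves are needed to estimate the lags. One might expect that their number must tend to infinity. At each time $t$, $n$ curves give only $n$ linear measurements of the unknown function $\beta(\cdot,t)$, so a change of window can be offset by a change of $\beta(\cdot,t)$. However, the offset has to follow the fluctuations of the predictor at the edge of the window. It is therefore rough in $t$, and this can be detected.

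Estimation of a lag or cutoff from many independent curves has been considered by Hall and Hooker (2016), Xun and Cao (2019) and Guan et al. (2020). Recent theory for functional regression, such as Yan and Yao (2026) and Kneip et al. (2026), also lets the number of curves grow. Scheipl and Greven (2016) describe the loss of identifiability of $\beta$ for predictors of low rank.

Two other lines of work are closer to ours. Goldenshluger et al. (2006) find the minimax rate for a change point observed through a known convolution. Their exponent is our benchmark, and we borrow their plan of localizing first and then searching for the zero of a score. Datta and Stein (2025) show that a regression slope can be estimated from one path of a Gaussian exposure that is less than half a derivative smoother than the confounder; see Huang (2026) for minimax rates in a related spectral model. The same half derivative separates our two thresholds. In our problem the nuisance is a surface acting on the predictor itself, and we need rates that are sharp jointly in the number of curves and of responses. That fixed and random designs can have different rates is known from variance estimation (Shen et al. 2020).

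The contribution of this paper is the minimax rate for the lags for every number of curves, both unconditionally and conditionally on the curves, together with the smoothness thresholds for finitely many curves. To our knowledge, even consistency from finitely many curves is new in this model.

Section 2 gives the model and the rates. In section 3 we construct the estimators and bound their risks. Matching lower bounds are proved in section 4. Section 5 shows what cannot be recovered from finitely many curves, and section 6 is a short discussion.

\section{Model}
Let $X_1,\dots,X_n$ be independent standard Brownian motions on $[-1,1]$, started from zero at time $-1$ and observed completely. Write $X=(X_1,\dots,X_n)^T$ and $\one=(1,\dots,1)^T$. Each curve has $m$ response measurements, possibly from different subjects:
\begin{equation}\label{model}
Y_{ij}=f_i(t_{ij})+e_{ij},\qquad f=\beta_0\one+F_\delta X,\qquad
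F_xy(t)=\int_{x_1}^{x_2}\beta(s,t)y(t-s)\,ds .
\end{equation}
The observed times $t_{ij}$ are uniform on $[0,1]$ and the errors are $N(0,\sigma^2)$. All of these are independent of each other and of $X$. Put $N=nm$.

Fix $r>0$, $\sigma>0$, $0<\lambda<L$ and $0<d\le1/2$. Let $\ell$ be the largest integer below $r$. The $C^r$ norm is the maximum of the sup norms of the derivatives up to order $\ell$ and of the $(r-\ell)$-H\"older constants of those of order $\ell$. The class $\Theta$ consists of all $\theta=(\delta,\beta_0,\beta)$ with
$$0\le\delta_1\le\delta_2-d,\quad \delta_2\le1,\quad
\|\beta_0\|_{C^r(\mathbb R)},\|\beta\|_{C^r(\mathbb R^2)}\le L,\quad
\min_{k=1,2}\min_{t\in[0,1]}|\beta(\delta_k,t)|\ge\lambda .$$
The last condition says that the effect really starts and stops at the lags. We consider two minimax risks,
$$R=\inf_{\hat\delta}\sup_{\theta\in\Theta}E_\theta|\hat\delta-\delta|_\infty,\qquad
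R^c=\inf_{\hat\delta}E\sup_{\theta\in\Theta}E_\theta\big(|\hat\delta-\delta|_\infty\mid X\big).$$
Clearly $R\le R^c$. The conditional risk $R^c$ is the relevant one when a guarantee is wanted for the curves actually recorded. Define
\begin{align*}
\eps_0&=N^{-\frac{r+1}{2r+3}},\qquad
\eps_u=\eps_0+N^{-\frac r{2r+1}}n^{-\frac3{4r+2}},\\
\eps_c&=\eps_0+\min\Big\{N^{-\frac{2r-1}{4r}}n^{-\frac1{2r}},\ n^{-\frac{2(r+1)^2}{2r+3}}\Big\}.
\end{align*}
Theorems 1 and 2 show that $R\asymp\eps_u$ for $r>1$ and $R^c\asymp\eps_c$ for $r>3/2$. The benchmark $\eps_0$, which is the rate when every response has its own curve, is attained exactly when $n\gtrsim N^{2/(6r+9)}$ and $n\gtrsim N^{1/(2r+2)}$, respectively. For example, let $r=2$. One curve gives $R\asymp N^{-2/5}$ and $R^c\asymp N^{-3/8}$. The benchmark $N^{-3/7}$ requires $N^{2/21}$ and $N^{1/6}$ curves, respectively.

Throughout, $N$ is large, and constants do not depend on $n$, $m$, $\theta$ or a candidate window. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. An event is \emph{overwhelming} if its complement has probability $O(N^{-p})$ for every $p$. Polynomially many such events hold simultaneously with overwhelming probability. For martingale differences and $p\ge2$, the inequality of Burkholder (1973) gives
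\begin{equation}\label{burk}
\Big\|\sum_a\zeta_a\Big\|_p\le C_p\Big(\sum_a\|\zeta_a\|_p^2\Big)^{1/2}.
\end{equation}
In particular, an average of at least $N^c$ independent variables with bounded moments of all orders is within $o(1)$ of its mean with overwhelming probability.

\section{Estimation}
All our statistics have the form $\mathcal S(W)=N^{-1}\sum_{i,j}W_i(t_{ij})Y_{ij}$, with weight functions $W=(W_1,\dots,W_n)^T$ that depend only on $X$. Then $E(\mathcal S\mid X)=n^{-1}\int_0^1W^Tf$. With $M_i=1+\|X_i\|_\infty$, (\ref{burk}) gives
\begin{equation}\label{noise}
E\big(|\mathcal S-E(\mathcal S\mid X)|^p\mid X\big)^{1/p}
\lesssim N^{-1/2}\Big(\frac1n\sum_i\|W_i\|_{L^p[0,1]}^2M_i^2\Big)^{1/2}.
\end{equation}
We use a main bandwidth $h$ and a pilot bandwidth $g=N^{-\alpha}$. Put $h_0=N^{-1/(2r+3)}$.
\begin{itemize}
\item \emph{Unconditional case, $r>1$.} Take $\eps=\eps_u$, $1/(2r+1)<\alpha<1/3$ and $h=\min\{h_0,(n^3/N)^{1/(2r+1)}\}$. Put $b=n^{-3/2}h^r$.
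\item \emph{Conditional case, $r>3/2$.} Take $\eps=\eps_c$ and $1/(2r)<\alpha<1/3$. If the first entry of the minimum in $\eps_c$ is the smaller one, take $h=\min\{h_0,(n^2/N)^{1/(2r)}\}$. Otherwise take $h=\max\{h_0,n^{-(2r+2)/(2r+3)}\}$. Put $b=n^{-1}h^{-1/2}\min(h,1/n)^r$.
\end{itemize}
Substitution shows that in both cases, for some $c>0$,
\begin{equation}\label{tune}
h^{r+1}+b+(Nh)^{-1/2}\lesssim\eps,\qquad h\le N^{-c},\qquad g/h\le N^{-c},\qquad N^{-1/2}\le\eps\le g .
\end{equation}

\paragraph{The pilot.}
Let $\phi$ be a polynomial of degree $\ell+3$ that is orthogonal on $[0,1]$ to all polynomials of lower degree. Put $\Phi(v)=\int_v^1(\tau-v)\phi(\tau)d\tau$ on $[0,1]$ and $\Phi=0$ elsewhere, and scale $\phi$ so that $\int\Phi^2=1$. For $y\in[0,1]$ and $t_l=lg$, $0\le l<\lfloor1/g\rfloor$, let
$$\zeta_{il}(y)=g^{-1/2}\int_0^1\phi(\tau)\int_0^\tau X_i(t_l-y+gv)\,dv\,d\tau
=g^{-1/2}\int\Phi\Big(\frac{u-t_l+y}g\Big)dX_i(u).$$
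This is unchanged when a linear function is added to $X_i$. Define $T(y)=g^{-3/2}\mathcal S(W)$, where $W_i(t_l+g\tau)=\zeta_{il}(y)\phi(\tau)$ for $0\le\tau<1$ and $W=0$ elsewhere. The pilot estimates $\tilde\delta_1$ and $\tilde\delta_2$ are the smallest and the largest $y\in N^{-1}\mathbb Z\cap[0,1]$ with $|T(y)|\ge\lambda/2$.

\paragraph{The scores.}
Let $\mathcal G=\{x\in\eps\mathbb Z^2\cap[0,1]^2:x_2-x_1\ge d/2\}$ and fix a candidate window $x\in\mathcal G$. Now put $t_l=lh$, $0\le l<\lfloor d/(2h)\rfloor$. Block $l$ has two \emph{cells} $[t_l-x_k,t_l-x_k+h]$, $k=1,2$, and no two cells overlap. Let $D_l$ equal $X$ minus its chord on each of these two cells, and zero elsewhere. Put $\bar X=X-\sum_lD_l$. The Brownian bridges making up the $D_l$ are independent of each other and of $\bar X$.

We first combine the curves linearly, so as to remove their leading principal components. View an $\mathbb R^n$-valued curve $Z$ as the operator $\psi\mapsto\int\psi Z$ from $L^2[-1,1]$ to $\mathbb R^n$. Let $n_0=48(\ell+1)$. If $n<n_0$, put $n'=n$ and let $O_l$ be the identity. Otherwise let $O_l$ have $n'=\lceil n/2\rceil$ orthonormal rows, chosen measurably from the following vectors and orthogonal to all of them.
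\begin{itemize}
\item \emph{Version A} (the same matrix $O$ for all $l$): $\one$ and the first $\lfloor n/4\rfloor$ left singular vectors of $\bar X$.
\item \emph{Version B}: $\one$; the values of $X$ at the four endpoints of the cells of block $l$; the first $\lfloor n/4\rfloor$ left singular vectors of $X$ restricted to the complement of these cells; and the vectors $\int_Iu^aX(u)du$, $a\le\ell$, where $I$ runs over $\lfloor n/(8\ell+8)\rfloor$ equal subintervals of the gap between the two cells.
\end{itemize}
There are at most $\lfloor n/2\rfloor$ constraints. Version B is used only in the conditional case with $n>h^{-1/2}$. The identity counts as version A. In both versions $O_l$ is a function of $X-D_l$. Hence, given $X-D_l$, the processes
$$U_{ilk}(\tau)=h^{-1/2}(O_lD_l)_i(t_l-x_k+h\tau),\qquad i\le n',\ k=1,2,$$
are independent standard Brownian bridges. In version A they are also independent over $l$, and independent of $\bar X$.

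For a pair $U=(U_1,U_2)$ of such bridges, let $\mathcal V(U)\subset C^1[0,1]$ be the span of the polynomials of degree at most $\ell+2$ and of the functions
$$\tau\mapsto\tau^a\int_0^\tau v^{a'}U_k(v)\,dv,\qquad a+a'\le\ell,\quad k=1,2 .$$
Let $V_k$ be the residual of $U_k$ after projection in $L^2[0,1]$ on the span of $\mathcal V(U)$ and $U_{3-k}$. Almost surely $V_k\ne0$, since every $U_k-aU_{3-k}$ has positive quadratic variation. Put $\omega_k(U)=V_k/\|V_k\|_\infty$. Then
\begin{equation}\label{omega}
|\omega_k|\le1,\quad \omega_k(-U)=-\omega_k(U),\quad
\omega_k\perp\mathcal V(U),\quad\omega_k\perp U_{3-k},\quad
0<\langle\omega_k,U_k\rangle\le\|U_k\|_\infty .
\end{equation}
For $k=1,2$, let $w_l(\tau)\in\mathbb R^{n'}$ have coordinates $\omega_k(U_{il1},U_{il2})(\tau)$. Define
$$S_k(x)=h^{-1/2}\mathcal S(W),\qquad W(t_l+h\tau)=O_l^Tw_l(\tau)\quad(0\le\tau<1),$$
with $W=0$ outside the blocks. The estimator $\hat\delta$ minimizes $\max_k|S_k(x)|$ over $x\in\mathcal G$ with $|x-\tilde\delta|_\infty\le2g$. If either search is empty, put $\hat\delta=(0,1)$.

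Three lemmas prepare the risk bound.

\begin{lemma}\label{taylor}
For a continuous curve $y$, a window $x$ and $0\le\tau\le1$,
$$F_xy(t_l+h\tau)=P(\tau)+h\sum_{k=1}^2(-1)^{k-1}\int_0^\tau p_k(v,\tau)y(t_l-x_k+hv)\,dv+\int\rho_l(u,\tau)y(u)\,du .$$
Here $P$ and $p_k$ are polynomials of total degree at most $\ell$. The functions $p_k$ and $\rho_l$ do not depend on $y$, and $p_k=\beta(x_k,t_l)+O(h)$, $|\rho_l|\lesssim h^r$. Likewise $\beta_0(t_l+h\tau)$ is a polynomial of degree at most $\ell$ plus $\rho_{0l}(\tau)$, with $|\rho_{0l}|\lesssim h^r$.
\end{lemma}
\begin{proof}
With $t=t_l+h\tau$, the integral of $\beta(t-u,t)y(u)$ splits as
$$\int_{t-x_2}^{t-x_1}=\int_{t_l-x_2}^{t_l-x_1}+\int_{t_l-x_1}^{t-x_1}-\int_{t_l-x_2}^{t-x_2}.$$
In the first term expand $\beta(t-u,t)$ in $t$ around $t_l$. In the others expand it in $(u,t)$ around $(t_l-x_k,t_l)$. All Taylor remainders are $O(h^r)$.
\end{proof}

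Let $s(Z)=\|Z\|_\op$ if $n<n_0$, and let $s(Z)$ be the $(\lfloor n/4\rfloor+1)$th singular value of $Z$ otherwise.

\begin{lemma}\label{sv}
For every $p$, $\|s(X)\|_p+\|s(\bar X)\|_p\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
We may assume $n\ge n_0$. Let $Z$ be $X$ or $\bar X$. Its coordinates are centred Gaussian, with $E(Z_i(u)-Z_i(v))^2\le|u-v|$. Let $Z'$ be its step approximation on $K=\lfloor n/8\rfloor$ equal intervals. As $Z'$ has rank at most $K$, the squared singular values of $Z$ after the $K$th sum to at most $\int|Z-Z'|^2$. Hence $Ks(Z)^2\le\int|Z-Z'|^2$, and the right side has $L^p$ norm $O(n/K)=O(1)$.
\end{proof}

The remainders in Lemma \ref{taylor} enter through expressions of the form
\begin{equation}\label{B}
B=\frac{h^{1/2}}n\sum_l\int_0^1w_l(\tau)^T\Big\{\rho_{0l}(\tau)O_l\one+\int\rho_l(u,\tau)O_lX(u)\,du\Big\}d\tau .
\end{equation}

\begin{lemma}\label{cancel}
Consider at most $1/h$ blocks, each with one or two cells of length $h$, no two cells overlapping. Let $O_l=O$ have orthonormal rows and be a function of $\bar X$. Let the $i$th coordinate of $w_l$ be an odd function of $(OD_l)_i$ whose sup norm has bounded moments of all orders. If $\rho_{0l},\rho_l$ are nonrandom and $O(h^r)$, then for $p\ge2$
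$$\|B\|_p\lesssim h^{r+1}+h^rn^{-1}\big\|\,|O\one|+\|O\bar X\|_\op\big\|_p .$$
\end{lemma}
\begin{proof}
Condition on $\bar X$. The coordinates of the $w_l$ are then independent and centred. In term $l$ of (\ref{B}) write $X=\bar X+D_l+\sum_{l'<l}D_{l'}+\sum_{l'>l}D_{l'}$.

The intercept and $\bar X$ contribute to the braces a fixed vector of length $\lesssim h^r(|O\one|+\|O\bar X\|_\op)$. Applying (\ref{burk}) over $(i,l)$ gives the second term of the bound.

Each $\int\rho_l(u,\tau)(OD_{l'})_i(u)du$ is centred Gaussian with standard deviation $O(h^{r+3/2})$, and these variables are independent over $l'$. So the terms $l'=l$ contribute at most $Ch^{1/2}n^{-1}(n/h)h^{r+3/2}=Ch^{r+1}$. The terms $l'<l$ give martingale differences in $l$, each of $L^p$ norm $O(nh^{r+1})$ before multiplication by $h^{1/2}/n$. By (\ref{burk}) they contribute $O(h^{r+1})$. The terms $l'>l$ are treated in the same way, in reverse order.
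\end{proof}

\begin{theorem}
Uniformly in $n$ and $m$, $R\lesssim\eps_u$ if $r>1$, and $R^c\lesssim\eps_c$ if $r>3/2$. The bounds are attained by the two estimators above.
\end{theorem}
\begin{proof}
We work on an overwhelming event $\mathcal E$ that depends on $X$ but not on $\theta$. To begin with it requires, for all $i,u,v$,
$$M_i\le\log N,\qquad|X_i(u)-X_i(v)|\le\max(|u-v|,1/N)^{1/2}\log N .$$
Further overwhelming conditions, each imposed at all grid points, are added below.

\emph{Step 1: the pilot.} On $\mathcal E$ we have $|\zeta_{il}|\lesssim\log N$. Apply Lemma \ref{taylor} with $x=\delta$ and bandwidth $g$, and write $X_i(t_l-\delta_k+gv)$ as $X_i(t_l-\delta_k)$ plus an increment. Since $\phi$ annihilates the polynomials that arise,
$$E(T(y)\mid X)=\sum_k(-1)^{k-1}\frac gn\sum_{i,l}\beta(\delta_k,t_l)\zeta_{il}(y)\zeta_{il}(\delta_k)+O(g\log^2N)+g^{-1}B(y).$$
Here $B(y)$ is (\ref{B}) with bandwidth $g$, $O_l$ the identity, and $w_l$ having coordinates $\zeta_{il}(y)\phi$.

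We have $E\zeta_{il}(y)\zeta_{il}(y')=\Gamma((y-y')/g)$, where the autocorrelation $\Gamma$ of $\Phi$ is continuous, equals $1$ at $0$, and vanishes outside $(-1,1)$. The product $\zeta_{il}(y)\zeta_{il}(y')$ depends on the increments of $X_i$ over two intervals, which overlap those of at most four other values of $l$. The products therefore split into five families, each consisting of independent variables. By (\ref{burk}), with overwhelming probability
$$\max_{l_1}\Big|\frac gn\sum_i\sum_{l\le l_1}\big\{\zeta_{il}(y)\zeta_{il}(y')-\Gamma((y-y')/g)\big\}\Big|\le g^{1/4}$$
for all $y,y'$ in the pilot grid. Moving $y'$ by $1/N$ changes $\zeta_{il}(y')$ by $O((Ng)^{-1/2}\log N)$, so the left side is $o(1)$ uniformly over all $y'\in[0,1]$. As $\beta$ is Lipschitz, summation by parts turns the leading term into
\begin{equation}\label{peak}
\sum_k(-1)^{k-1}\Gamma\Big(\frac{y-\delta_k}g\Big)\int_0^1\beta(\delta_k,t)dt+o(1),
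\end{equation}
uniformly in $\theta$. Both integrals are at least $\lambda$ in absolute value.

In the unconditional case Lemma \ref{cancel}, with cells $[t_l-y,t_l-y+g]$, gives $\|g^{-1}B(y)\|_p\lesssim g^{r-1}$ for every $p$. In the conditional case we use the direct bound $|g^{-1}B(y)|\lesssim g^{r-3/2}\log^2N$, which holds on $\mathcal E$ for all $\theta$. By (\ref{noise}), $T(y)-E(T(y)\mid X)$ has conditional $L^p$ norm $O(g^{-3/2}N^{-1/2}\log^2N)$. The relevant bounds are all at most a negative power of $N$. So (\ref{peak}) approximates $T$ on the whole grid, and
\begin{equation}\label{pilot}
|\tilde\delta-\delta|_\infty\le g
\end{equation}
with overwhelming probability. In the conditional case this holds given any $X\in\mathcal E$, uniformly in $\theta$.

\emph{Step 2: the signal.} Let $x\in\mathcal G$ and $\Delta=|x-\delta|_\infty\le3g$. Write $f=(F_\delta X-F_xX)+(\beta_0\one+F_xX)$. Correspondingly,
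$$S_k(x)=G_k(x)+B_k(x)+Z_k(x),\qquad Z_k=S_k-E(S_k\mid X).$$
For $t$ in block $l$, coordinatewise on $\mathcal E$,
\begin{align*}
(F_\delta X-F_xX)(t)&=\sum_{k}(-1)^{k-1}\int_{\delta_k}^{x_k}\beta(s,t)X(t-s)ds\\
&=\sum_k(-1)^{k-1}(x_k-\delta_k)\beta(\delta_k,t_l)X(t-x_k)+O\big(\Delta(h+g^{1/2})\log N\big).
\end{align*}
As $|w_l|\le n^{1/2}$, the error contributes $O(\Delta(h^{1/2}+(g/h)^{1/2})\log N)=o(\Delta)$ to $G_k$. Also $(O_lX)_i(t_l-x_k+h\tau)$ is $h^{1/2}U_{ilk}(\tau)$ plus a linear function of $\tau$. By (\ref{omega}),
$$G_k(x)=(-1)^{k-1}(x_k-\delta_k)\frac hn\sum_{i,l}\beta(\delta_k,t_l)\langle\omega_k(U_{il1},U_{il2}),U_{ilk}\rangle+o(\Delta).$$
The inner products are positive, and their common law is fixed. They are all independent in version A. In version B they are independent within each block, and $n\ge N^{c/2}$. In either case $h/n$ times their sum lies between two positive constants with overwhelming probability. Since $\beta(\delta_k,\cdot)$ has constant sign, on $\mathcal E$ and for all $\theta$,
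\begin{equation}\label{signal}
\max_k|G_k(x)|\asymp|x-\delta|_\infty\qquad\text{whenever }|x-\delta|_\infty\le3g .
\end{equation}

\emph{Step 3: the remainder.} Apply Lemma \ref{taylor} to $(O_lX)_i$. All terms except the Taylor remainders lie in $\mathcal V(U_{il1},U_{il2})$ and are annihilated. Thus $B_k$ has the form (\ref{B}). Note that $|O_l\one|\lesssim n^{-1/2}$, since it vanishes unless $n<n_0$. In the unconditional case $\|O\bar X\|_\op\le s(\bar X)$, and Lemmas \ref{sv} and \ref{cancel} give
\begin{equation}\label{Bu}
\|B_k(x)\|_4\lesssim h^{r+1}+n^{-3/2}h^r\lesssim\eps .
\end{equation}

Consider the conditional case, and put $\Lambda=1+n^{1/2}s(X)$. By independence over $l$, we may require on $\mathcal E$ that $\sum_l\int|D_l|^2\le Cnh$. Split $X=D_l+(X-D_l)$ in term $l$. By the Cauchy--Schwarz inequality the parts $D_l$ contribute at most
$$C\frac{h^{1/2}}n\sum_ln^{1/2}h^{r+1/2}\Big(\int|D_l|^2\Big)^{1/2}\lesssim h^{r+1}.$$
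In version A we have $nh\le1/n$, and therefore
$$\|O(X-D_l)\|_\op\le s(\bar X)+(Cnh)^{1/2}\le s(X)+2(Cnh)^{1/2}\lesssim\Lambda n^{-1/2}.$$
In version B, $O_l(X-D_l)$ vanishes on the cells of block $l$ and equals $O_lX$ elsewhere. Restriction does not increase singular values, so its operator norm is at most $s(X)$. In both versions the intercept and the parts $X-D_l$ thus contribute $O(\Lambda h^{r-1/2}/n)$.

In version B we can also bound the latter parts without Lemma \ref{taylor}. For $t$ in block $l$ the interval $[t-x_2,t-x_1]$ ends in the two cells. Hence $F_xO_l(X-D_l)(t)$ is the integral of $\beta(t-u,t)O_lX(u)$ over the gap between them. On each subinterval $I$ we may subtract from $\beta(t-u,t)$ its Taylor polynomial in $u$, which leaves $O(n^{-r})$. The integral therefore has length $O(n^{-r}s(X))$, and the contribution is $O(\Lambda h^{-1/2}n^{-r-1})$. Since $\min(h,1/n)=h$ in version A, in both versions
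\begin{equation}\label{Bc}
\sup_\theta|B_k(x)|\lesssim h^{r+1}+\Lambda b\lesssim\Lambda\eps\qquad\text{on }\mathcal E .
\end{equation}

\emph{Step 4: the sampling error.} Given $X-D_l$, each $W_i(t)$ in block $l$ is a linear combination of independent symmetric variables bounded by one, with a coefficient vector of length at most one. Its moments are therefore bounded, and $EW_i(t)^4\le3$. We claim that $\int\sum_iW_i^4\le Cn$ with overwhelming probability.

In version A this follows from independence of the blocks given $\bar X$. For version B we use Talagrand (1996): a convex $1$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $y$ with probability at most $Ce^{-cy^2}$. Applied to the $\ell^4$ norm of $O_l^Tw_l(\tau)$, this shows that $(\int\sum_iW_i^4)^{1/4}$ is at most $(3n)^{1/4}$ plus a variable with bounded moments of all orders. As $n\ge N^{c/2}$, the claim follows.

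With $\bar M^4=n^{-1}\sum_iM_i^4$, (\ref{noise}) and the Cauchy--Schwarz inequality now give
\begin{equation}\label{Z}
E\big(Z_k(x)^4\mid X\big)\lesssim(Nh)^{-2}\bar M^4\lesssim\eps^4\bar M^4\qquad\text{on }\mathcal E .
\end{equation}

\emph{Step 5: conclusion.} Put $\eta(x)=\max_k(|B_k(x)|+|Z_k(x)|)$. Choose $x^*\in\mathcal G$ with $|x^*-\delta|_\infty\le\eps$, and let $\hat\Delta=|\hat\delta-\delta|_\infty$. Suppose that $\mathcal E$ and (\ref{pilot}) hold. Then $x^*$ belongs to the search set and $\hat\Delta\le3g$. By (\ref{signal}) and the definition of $\hat\delta$,
$$\hat\Delta\le C\{\eps+\eta(x^*)+\eta(\hat\delta)\}.$$
So either $\hat\Delta\lesssim\eps+\eta(x^*)$, or $\eps<\hat\Delta\le2C\eta(\hat\delta)$. In both cases
$$\hat\Delta\lesssim\eps+\eta(x^*)+\sum_{x\in\mathcal G:\ \eps<|x-\delta|_\infty\le3g}\frac{\eta(x)^4}{|x-\delta|_\infty^3}.$$
The grid is two-dimensional, so the sum of $|x-\delta|_\infty^{-3}$ is $O(\eps^{-3})$. In the unconditional case (\ref{Bu}) and (\ref{Z}) give $E\hat\Delta\lesssim\eps$. In the conditional case (\ref{Bc}) and (\ref{Z}) give
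$$\sup_\theta E_\theta(\hat\Delta\mid X)\lesssim\eps(\Lambda+\bar M)^4\qquad\text{on }\mathcal E .$$
The last factor has bounded expectation by Lemma \ref{sv}. The exceptional events cost $O(1/N)$, because $\hat\Delta\le1$.
\end{proof}

\section{Optimality}
We move one lag by $\eps$ and hide the effect in the coefficient surface. In this section $\eps$ is a small free parameter, and $\beta_0=0$.

Put $\lambda_0=(\lambda+L)/2$ and $\eta_0=(L-\lambda)/4$. Let $\chi\ge0$ be smooth, supported in $[1,2]$, with integral one, and let $H=(C_1\eps)^{1/(r+1)}$. For small $\eps$ we have $\eps\le H\le1/16$. Define
\begin{align*}
\theta^0&:\quad\delta=(1/4,1),&&\beta=\lambda_0,\\
\theta^1&:\quad\delta=(1/4+\eps,1),&&\beta=\lambda_0+\lambda_0\eps H^{-1}\chi((s-1/4)/H).
\end{align*}
We take $C_1$ so large that the bump has $C^r$ norm at most $\eta_0$. The two regression functions differ by
$$z(t)=f^0(t)-f^1(t)=\int q(s)X(t-s)ds=\int Q(t-u)dX(u).$$
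Here $q$ is $\lambda_01_{[1/4,1/4+\eps]}$ minus the bump. It has integral zero, $L^1$ norm $O(\eps)$ and total variation $O(1)$. Its primitive $Q$ is $O(\eps)$ and is supported in $[1/4,1/4+2H]$.

Take a compactly supported orthogonal wavelet basis of class $C^{\ell+1}$ with at least two vanishing moments (Daubechies 1992). Start it at a fixed level $j_0\ge1$ at which the supports have length at most $1/16$, and count the scaling functions as members of that level. Let $\psi_\mu$ run over the basis functions whose support meets $[0,1]$, normalized by $\int\psi_\mu^2=2^{-j}$ at level $j$. There are $O(2^j)$ of them at level $j$. On $[0,1]$ we have $z=\sum_\mu z_\mu\psi_\mu$, where $z_\mu=2^j\int z\psi_\mu\in\mathbb R^n$.

The coordinates of $z_\mu$ are independent and centred Gaussian. Their variance is the squared $L^2$ norm of the convolution of $Q$ with the reflection of $2^j\psi_\mu$. Young's inequality, after zero, one or two integrations by parts, bounds it by
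\begin{equation}\label{sigma}
\sigma_j^2=C\min\{\eps^2H^22^j,\ \eps^22^{-j},\ 2^{-3j}\}.
\end{equation}
For the scaling functions the first bound implies the other two.

If the support of $\psi_\mu$ starts in $[\nu/16,(\nu+1)/16)$, $-1\le\nu\le16$, assign to $\mu$ the interval $[\nu/16-3/4,\nu/16-1/2]$. Divide it into $K=C_0n$ equal parts, with left endpoints $u_{\mu k}$, where $C_0$ is a large integer. Fix a smooth $\varphi\ne0$ supported in $(0,1)$, and put $\varphi_{\mu k}(u)=\varphi'(4K(u-u_{\mu k}))$. For vectors $\gamma_\mu\in\mathbb R^K$ define
$$b_\gamma(s,t)=\sum_\mu\sum_{k=1}^K\gamma_{\mu k}\varphi_{\mu k}(t-s)\psi_\mu(t).$$
This surface vanishes unless $1/2\le s\le7/8$. At each level the supports have bounded overlap, so
\begin{equation}\label{holder}
\|b_\gamma\|_{C^r}\lesssim\sum_j(2^j+n)^r\max_{\mu\text{ at level }j}|\gamma_\mu|_\infty .
\end{equation}
Write $\theta+b_\gamma$ for the parameter obtained by adding $b_\gamma$ to $\beta$. Both $\theta^0+b_\gamma$ and $\theta^1+b_\gamma$ belong to $\Theta$ if $\|b_\gamma\|_{C^r}\le\eta_0$. The addition changes $f$ by $\sum_\mu(\xi_\mu\gamma_\mu)\psi_\mu$, where $\xi_\mu$ is the $n\times K$ matrix with entries $\int\varphi_{\mu k}X_i$. Integration by parts shows that these entries are independent $N(0,v)$ with $v\asymp K^{-3}$. There are at most $18$ different matrices $\xi_\mu$.

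Let $\gamma_\mu^*$ be a measurably chosen solution of $\xi_\mu\gamma_\mu=z_\mu$ with the smallest maximum norm. The next lemma is a form of the representation of Kashin (1977).

\begin{lemma}\label{kashin}
If $C_0$ is large, there is an event $\mathcal K$ of probability at least $0.9$ on which $|\gamma^*_\mu|_\infty\lesssim n^{1/2}|z_\mu|$ for all $\mu$.
\end{lemma}
\begin{proof}
Put $A=v^{-1/2}\xi_\mu$. For a unit vector $y$, the $\ell^1$ norm $|A^Ty|_1$ has mean $K\sqrt{2/\pi}$ and is a $\sqrt K$-Lipschitz function of $A$. By Gaussian concentration it lies in $[0.7K,0.9K]$ at all points of a $0.1$-net of the sphere, except with probability $2\cdot21^ne^{-cK}$. On that event it is at most $K$, and hence at least $K/2$, on the whole sphere. But $y\mapsto|A^Ty|_1$ is the support function of $A[-1,1]^K$. This set therefore contains the ball of radius $K/2$, and $|\gamma_\mu^*|_\infty\le2|z_\mu|/(Kv^{1/2})$. Take a union bound over the $18$ matrices.
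\end{proof}

\begin{theorem}
Uniformly in $n$ and $m$, $R\gtrsim\eps_u$ if $r>1$, and $R^c\gtrsim\eps_c$ if $r>3/2$. Consequently $R\asymp\eps_u$ and $R^c\asymp\eps_c$ in these ranges.
\end{theorem}
\begin{proof}
We use Le Cam's bound: if two laws, or two mixtures, have lags $\eps$ apart and total variation distance at most $1/2$, then the maximal risk is at least $\eps/4$. Given $X$, regression functions $f$ and $f'$ give Kullback--Leibler divergence $m\int_0^1|f-f'|^2/(2\sigma^2)$. Below, $c$ is a sufficiently small constant.

\emph{The term $\eps_0$.} We have $E\int_0^1|z|^2\lesssim n\eps^2H$. The divergence between $\theta^0$ and $\theta^1$ is thus $O(N\eps^{2+1/(r+1)})$, which is small for $\eps=c\eps_0$. Hence $R^c\ge R\gtrsim\eps_0$.

\emph{The second term of $\eps_u$.} We may assume $n\le N^{2/(6r+9)}$, since otherwise $\eps_0$ dominates. Choose $J$ with $2^J\asymp(N/n^3)^{1/(2r+1)}$, so that $2^J\gtrsim N^{1/(2r+3)}\ge n^{3/2}$. Take $\eps=cn^{-3/2}2^{-Jr}$, which has the required order.

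Under the prior $\Pi$, let $\gamma_{\mu k}=0$ at levels $j>J$. At levels $j\le J$ let the variables $\gamma_{\mu k}/a_j$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$, where $a_j=a2^{-Jr}(J-j+1)$. By (\ref{holder}),
$$\|b_\gamma\|_{C^r}\lesssim a(1+J^22^{-Jr/3}),$$
which is at most $\eta_0$ for a small fixed $a$. Let $P^0$ and $P^1$ be the $\Pi$-mixtures of the laws under $\theta^0+b_\gamma$ and $\theta^1+b_\gamma$. The prior does not depend on $X$.

Given $X$, let $\Pi^*$ be $\Pi$ translated by $\gamma^*$ at the levels $j\le J$, and let $P^*$ be the $\Pi^*$-mixture of the laws under $\theta^1+b_\gamma$. The square root of the $\cos^2$ density has a square integrable derivative, so a shift by $y$ has squared Hellinger distance $O(y^2)$. Squared Hellinger distance is subadditive over products. By Lemma \ref{kashin},
\begin{equation}\label{hell}
E\,1_{\mathcal K}\,\mathrm{TV}(\Pi,\Pi^*)^2\lesssim E\,1_{\mathcal K}\sum_{j\le J}\ \sum_{\mu\text{ at level }j}\frac{|\gamma^*_\mu|^2}{a_j^2}\lesssim n^3\sum_{j\le J}\frac{2^j\sigma_j^2}{a_j^2}.
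\end{equation}
By (\ref{sigma}) this is $O(n^3\eps^22^{2Jr}/a^2)=O(c^2/a^2)$. Given $X$, the distance between $P^1$ and $P^*$ is at most $\mathrm{TV}(\Pi,\Pi^*)$.

For each $\gamma$, the regression functions of $\theta^0+b_\gamma$ and of the translate of $\theta^1+b_\gamma$ differ only by the part of $z$ at levels $j>J$. By convexity, the expected divergence between $P^0$ and $P^*$ is $\lesssim N\sum_{j>J}\sigma_j^2\lesssim N\eps^22^{-J}\lesssim c^2$. Pinsker's inequality and $P(\mathcal K)\ge0.9$ now give $\mathrm{TV}(P^0,P^1)\le1/2$.

\emph{The second term of $\eps_c$.} Call this term $\eps'$. We may assume $\eps'\ge\eps_0$. Take $\eps=c\eps'$ and $2^J\asymp N\eps'^2$, which tends to infinity. The surface may now depend on $X$. Put $\gamma_\mu=\gamma_\mu^*$ if $\mu$ has level $j\le J$ and $|z_\mu|^2\le12(n+J-j)\sigma_j^2$, and put $\gamma_\mu=0$ otherwise. By (\ref{sigma}), $\sum_j\sigma_j\lesssim\eps H^{1/2}$. So on $\mathcal K$, (\ref{holder}) gives
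\begin{align*}
\|b_\gamma\|_{C^r}&\lesssim n\sum_{j\le J}(2^j+n)^r\Big(1+\frac{J-j}n\Big)^{1/2}\sigma_j\\
&\lesssim n\eps2^{J(r-1/2)}+n^{r+1}\eps^{\frac{2r+3}{2r+2}}(1+J/n)^{1/2}.
\end{align*}
The first term is $O(c)$ by the first entry of the minimum defining $\eps'$. If $n\ge J$, the second term is $O(c)$ by the second entry. If $n<J$, it tends to zero, since $J\lesssim\log N$ and $\eps\le N^{-1/3}$. Thus $\theta^1+b_\gamma\in\Theta$ on $\mathcal K$.

The regression functions of $\theta^0$ and $\theta^1+b_\gamma$ differ by the omitted terms $z_\mu\psi_\mu$. From $P(\chi_n^2>y)\le2^{n/2}e^{-y/4}$ and the Cauchy--Schwarz inequality,
$$E\big[\chi_n^2\,1\{\chi_n^2>12(n+J-j)\}\big]\lesssim n4^{-(J-j)} .$$
The expected divergence is therefore at most a constant times
$$N\eps^2\Big(\sum_{j\le J}2^{-j}4^{-(J-j)}+\sum_{j>J}2^{-j}\Big)\lesssim N\eps^22^{-J}\lesssim c^2 .$$
With probability at least $1/2$, both parameters belong to $\Theta$ and their conditional laws are within $1/2$ in total variation. Hence $R^c\ge\eps/8$.
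\end{proof}

\section{Identification}
For fixed $n$, Theorem 1 gives a rate faster than $N^{-1/3}$ as soon as $r$ exceeds the relevant threshold. Below the threshold there is no uniform consistency at all.

\begin{theorem}
Fix $n$. Then the following hold.
\begin{enumerate}
\item[(a)] If $r<1$, then $\inf_mR>0$.
\item[(b)] If $r<3/2$, then $\inf_mR^c>0$. Moreover, for almost every $X$ there are two parameters in $\Theta$ with different lags and the same regression functions $f_1,\dots,f_n$ on $[0,1]$.
\item[(c)] For every $r$, the minimax risk for $\beta$ in $L^2([\delta_1,\delta_2]\times[0,1])$ is bounded away from zero, even if the lags are known.
\end{enumerate}
These bounds persist when $f_1,\dots,f_n$ are observed completely and without noise.
\end{theorem}
\begin{proof}
We use the construction of section 4, with constants that may depend on $n$. The matrices $\xi_\mu$ have full rank almost surely, so $|\gamma_\mu^*|_\infty\le C(X)|z_\mu|$ with $C(X)$ finite and independent of $\mu$ and $\eps$. For $r<3/2$, (\ref{sigma}) and the bound for the maximum of Gaussian variables give
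$$E\sum_j2^{jr}\max_{\mu\text{ at level }j}|z_\mu|\lesssim\sum_j2^{jr}\sqrt j\,\min\{\eps2^{-j/2},2^{-3j/2}\}\longrightarrow0\qquad(\eps\to0).$$
By (\ref{holder}), $\|b_{\gamma^*}\|_{C^r}\to0$ in probability, and hence almost surely along a subsequence. The parameters $\theta^0$ and $\theta^1+b_{\gamma^*}$ have the same regression functions. For a small fixed $\eps$, both belong to $\Theta$ with probability at least $1/2$. This proves (b).

For (a), use the prior $\Pi$ with $J=\infty$ and $a_j=a2^{-jr'}$, where $r<r'<1$. For small $a$, (\ref{holder}) gives $\|b_\gamma\|_{C^r}\le\eta_0$. Now $P^*=P^0$ exactly, and the right side of (\ref{hell}) is at most
$$C\sum_j2^{2jr'}\min\{\eps^2,2^{-2j}\}\lesssim\eps^{2-2r'} .$$
So $\mathrm{TV}(P^0,P^1)\le1/2$ for a small $\eps$ that does not depend on $m$.

For (c), use $\theta^0+b_\gamma$ with a single index $\mu$ whose wavelet is supported in $[0,1]$. Let $\gamma_\mu$ be uniform on a small ball in $\mathbb R^K$. Since $K>n$, there is a unit vector $y=y(X)$ with $\xi_\mu y=0$. The reflection $\gamma_\mu\mapsto\gamma_\mu-2\langle\gamma_\mu,y\rangle y$ preserves both the prior and $f$. It moves $\beta$ in $L^2$ by a fixed multiple of $|\langle\gamma_\mu,y\rangle|$. The Bayes risk is thus at least a fixed multiple of $E|\langle\gamma_\mu,y\rangle|$, which is a positive constant.

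None of these arguments used the noise or the sampling times.
\end{proof}

Roughness of the predictor is essential. Suppose all curves lie in the span of finitely many linearly independent real-analytic functions, collected in a vector $\mathbf u$. Take any window $x$ and a smooth weight $\kappa\ge0$, $\kappa\ne0$, supported in $(x_1,x_2)$. By analyticity the matrix $A(t)=\int\kappa(s)\mathbf u(t-s)\mathbf u(t-s)^Tds$ is invertible. The surface
$$\tilde\beta(s,t)=1+\kappa(s)\mathbf u(t-s)^TA(t)^{-1}\Big\{F_\delta\mathbf u(t)-\int_{x_1}^{x_2}\mathbf u(t-s')ds'\Big\}$$
is as smooth as $\beta$ and equals one at both ends of $x$. On the window $x$ it reproduces $F_\delta\mathbf u$ exactly. So, without a prior bound on the surface, every window gives the same distribution of the data. The simulated predictors of Liu et al. (2019) are of this kind, being spanned by $\sin2\pi t$ and $t^2$, and by $\cos2\pi t$. The preference for the correct window reported there, in $65$ of $100$ runs, therefore reflects the fitting procedure and not identification by the model.

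\section{Discussion}
The lags need far fewer distinct curves than the coefficient surface does. One rough curve is enough for consistency, and a small power of $N$ is enough for the best possible rate.

For fixed $n$ the upper bounds hold in probability for any predictors whose joint law is absolutely continuous with respect to that of $X$. Indeed, the conditional law of the responses is unchanged, and events of small probability for $X$ remain small. This covers, for instance, Ornstein--Uhlenbeck curves with a smooth seasonal drift, started from zero.

We have assumed a single, completely observed predictor, and our tuning uses $r$, $\lambda$ and $d$. Sparse or noisy predictors, adaptation, and the boundary cases $r=1$ for $R$ and $r=3/2$ for $R^c$ are not treated here.

\end{document}
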